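\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\tct}[1]{\varSigma(#1)}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\procStart}{\medskip\hrule\vspace*{3pt}\noindent}
\newcommand{\procEnd}{\vspace*{3pt}\hrule\medskip}

\begin{document}

\title{\textbf{A Deterministic Truthful Approximation Scheme\\ for Shared Processor Scheduling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider divisible jobs that run on their private processors and can finish earlier by also using some of $m$ shared processors. All processors have the same speed, the shared ones charge publicly known fees, and the goal is to maximize the total weighted overlap net of fees. Each job belongs to an agent who alone knows its processing time, its weight, and the number of shared processors it can use. For every fixed $\eps>0$ we give a deterministic polynomial-time mechanism in which reporting all three parameters \emph{truthfully} is a dominant strategy. Under truthful reports it attains at least a $1-\eps$ fraction of the optimum, no agent loses by participating, and the payments cover the fees. The model contains both the \emph{SP} mode (at most one shared processor per job) and the \emph{MP} mode (any number). Even without incentives, Dereniowski and Kubiak left open whether the \emph{SP} mode has any approximation guarantee, and their guarantee for the \emph{MP} mode is $1/2+1/(4(m+1))$. When the parameters are public, we obtain an efficient polynomial-time approximation scheme. Finally, for $m$ part of the input, we prove that the \emph{MP} mode is strongly NP-hard and that neither mode has a fully polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$, even with zero fees.
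\end{abstract}

\section{Introduction}

A manufacturer with a divisible order can finish it sooner by handing part of it to subcontractors while its own plant works on the rest. The time saved is the \emph{overlap} between the subcontracted work and the in-house work. When several manufacturers (agents) rely on the same subcontractors, someone must decide who gets which time intervals. This decision is difficult for two reasons. Good schedules are hard to compute. In addition, the data needed to compute them are held by agents who compete for the same capacity, and who will misreport if it pays to do so.

Earlier work has treated the two difficulties separately. Coordination has been achieved for unweighted jobs and one subcontractor, where an optimal schedule is found by sorting. Weighted jobs and many subcontractors have been studied as a centralized problem. There, a job either uses at most one shared processor, which is the \emph{SP} mode, or uses many of them at once, which is the \emph{MP} mode. This paper shows that both difficulties can be overcome together, in both modes, at an arbitrarily small loss of efficiency.

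An example shows where the incentives and the computation interact. Suppose that an agent holds the interval $(2,6)$ on one shared processor. A job of size $8$ then finishes at time $5$ and saves $3$ units of time. A job of size $10$ saves $4$ units, and so does a job of size $1000$. Early capacity is thus useful to every long job. An approximation algorithm would like to schedule long and short jobs independently, since the early capacity is negligible at the scale of the long ones. But if it does, then a long job that loses the competition among the long jobs gains by pretending to be short. Our main task is to separate the time scales without creating this incentive.

\subsection{Related Work and Applications}

The model comes from subcontracting in supply chains, see Vairaktarakis and Aydinliyim~\cite{VA07} and Vairaktarakis~\cite{V13}. It also describes divisible loads in distributed computing, see~\cite{DK18} and the references there. Hezarkhani and Kubiak~\cite{HK15} study unweighted jobs on one shared processor. They design pricing schemes that lead the agents to an optimal schedule under complete information, and they prove that the pivotal mechanism elicits private processing times. They also give weighted examples for which such exact coordination fails, see the account in~\cite{DK18}. Our result does not conflict with these examples, since it uses Vickrey--Clarke--Groves (VCG) payments and is only approximately efficient.

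Dereniowski and Kubiak~\cite{DK16} prove that the weighted problem in the \emph{SP} mode is strongly NP-hard. In~\cite{DK17} they give a $1/2$-approximation for one shared processor. In~\cite{DK18}, which is the starting point of this paper, they introduce the \emph{MP} mode and processor fees, and they obtain the ratio $1/2+1/(4(m+1))$. They leave open the complexity of the \emph{MP} mode, the best possible ratio, and the existence of any guarantee in the \emph{SP} mode.

The pivotal mechanism needs an exact optimum. Replacing the optimum by an approximation generally destroys truthfulness, see Nisan and Ronen~\cite{NR07}. The known remedy is to optimize \emph{exactly} over a range of allocations that is fixed before the reports are seen. Dobzinski and Nisan~\cite{DN10} obtain in this way a truthful polynomial-time approximation scheme (PTAS) for multi-unit auctions with $k$-minded bidders. We follow this approach, and our contribution is the range. Deterministic truthful schemes are also known for related machines, where each agent has a single private parameter, see Christodoulou and Kov\'acs~\cite{CK13} and Epstein, Levin and van Stee~\cite{ELS}. We use three further standard tools: the shifting technique~\cite{HM85}, systematic sampling~\cite{M49}, and mixed integer programs with few integer variables, brought to scheduling in this form by Jansen~\cite{J10}.

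\subsection{Problem Formulation}\label{sec:problem}

There is a set $\jobs$ of $n$ jobs, all available at time $0$, and there are shared processors $\cM_1,\ldots,\cM_m$ with fees $0\leq c_1\leq\cdots\leq c_m$. Job $j$ has a private processor $\cP_j$, a processing time $p_j>0$, a weight $w_j\geq 0$, and a \emph{cap} $\kappa_j\in\{1,\ldots,m\}$. All data are rational, and the $m$ fees are listed in the input.

A schedule $\cS$ gives each job finitely many \emph{pieces}, that is, open time intervals on shared processors. Let $x_{ij}$ be the total length of the pieces of $j$ on $\cM_i$, and let $x_j=\sum_i x_{ij}$. The rest of $j$ runs on $\cP_j$ in $(0,C_j)$, where $C_j=p_j-x_j$. The schedule is \emph{feasible} if
\begin{enumerate}[label=(\roman*),nosep]
\item the pieces on each shared processor are pairwise disjoint,
\item each piece of $j$ lies in $(0,C_j)$, and
\item the pieces of $j$ lie on at most $\kappa_j$ shared processors.
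\end{enumerate}
The \emph{SP} mode is the case in which all caps equal $1$, and the \emph{MP} mode is the case in which all caps equal $m$. The \emph{total weighted overlap} is
\[\tct{\cS}=\sum_{i=1}^m\sum_{j\in\jobs}(w_j-c_i)x_{ij},\]
and $\OPT$ denotes its maximum over feasible schedules. The maximum exists: the pieces on each processor can be sorted by $C_j$, so $\OPT$ is the best value of finitely many bounded linear programs. Shortening or deleting a piece preserves feasibility, because it only increases $C_j$. To \emph{remove} a job means to delete all its pieces.

\medskip
We now add the incentives. The triple $(p_j,w_j,\kappa_j)$ is known only to agent $j$, and reports are not verified. The numbers $n$ and $m$ and the fees are public.

A \emph{bundle} $B$ is a finite set of intervals on shared processors, with intervals on the same processor disjoint. Let $|B|$ be its total length and $c(B)$ its total fee. The \emph{saving} $s_j(B)$ is the largest $x_j$ that job $j$ can achieve with pieces inside $B$, subject to (i)--(iii). The \emph{value} of $B$ to $j$ is $v_j(B)=w_js_j(B)$. To compute the saving, one tries each set of at most $\kappa_j$ processors of $B$ and solves $x=A(p_j-x)$, where $A(t)$ is the length of $B$ on these processors before time $t$. The following is immediate.

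\begin{observation}\label{obs:saving}
We always have $s_j(B)\leq|B|$. If $B$ starts at or after $p_j$, then $s_j(B)=0$. If $B$ uses at most $\kappa_j$ processors and ends by $p_j-|B|$, then $s_j(B)=|B|$.\qed
\end{observation}

An \emph{allocation} $\cB=(B_1,\ldots,B_n)$ consists of pairwise disjoint, possibly empty, bundles. Its \emph{welfare} is
\[W(\cB)=\sum_{j\in\jobs}\bigl(v_j(B_j)-c(B_j)\bigr).\]
If every agent makes the best use of its bundle, then we get a feasible schedule $\cS$ with $\tct{\cS}\geq W(\cB)$. Conversely, the pieces of a feasible schedule $\cS$ form an allocation of welfare $\tct{\cS}$. Hence the maximum welfare equals $\OPT$.

A \emph{mechanism} maps the reported triples to an allocation and to payments $\pi_j$. The \emph{utility} of agent $j$ is $v_j(B_j)-\pi_j$, evaluated with its true triple. The mechanism is \emph{truthful} if the true report maximizes the utility of each agent, whatever the others report.

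\subsection{Outline}\label{sec:outline}

Our main result, proved in Section~\ref{sec:mechanism}, is the following.

\begin{theorem}\label{thm:main}
For every fixed $\eps>0$ there is a deterministic truthful mechanism that runs in polynomial time and, under truthful reports, has welfare at least $(1-\eps)\OPT$. Every truthful agent has non-negative utility, and every agent pays at least the fee of its bundle.
\end{theorem}

The degree of the polynomial depends on $\eps$. Section~\ref{sec:milp} removes this dependence when incentives can be ignored.

\begin{theorem}\label{thm:eptas}
For public data with arbitrary fees and caps, and in particular in the SP mode, a feasible schedule with $\tct{\cS}\geq(1-\eps)\OPT$ can be computed in time $f(\eps)$ times a polynomial in the input length. Here $f$ is a computable function, and the polynomial does not depend on $\eps$.
\end{theorem}

Section~\ref{sec:hardness} shows that neither theorem can be improved to a fully polynomial-time approximation scheme (FPTAS).

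\begin{theorem}\label{thm:hard}
Let $m$ be part of the input and let all fees be zero. The problem in the MP mode is strongly NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, neither the MP mode nor the SP mode has an FPTAS.
\end{theorem}

Both schemes rest on one structural result. After decreasing $\eps$ by a constant factor, it suffices to prove the guarantee $1-9\eps$ for $\eps=1/r$, where $r\geq10$ is an integer. We fix
\[K=r^4,\qquad \Gamma=2rK.\]
For an \emph{offset} $o\in\{0,\ldots,r-1\}$ let $T_\beta=\Gamma^{r\beta+o}$ for $\beta\in\mathbb{Z}$, and call $(T_\beta,T_{\beta+1})$ the \emph{window} $\beta$. A job $j$ \emph{belongs} to window $\beta$ if $\Gamma T_\beta\leq p_j<T_{\beta+1}$. A feasible schedule is \emph{aligned}, for the offset $o$, if each job $j$ that has pieces satisfies the following conditions:
\begin{enumerate}[label=(A\arabic*),nosep]
\item\label{A1} $j$ belongs to some window $\beta$, its pieces lie in this window, and their endpoints are multiples of $T_\beta$;
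\item\label{A2} $j$ has at most $K$ pieces, they lie on distinct processors, and each of these processors has a fee smaller than $w_j$;
\item\label{A3} each piece of $j$ has length at least $rT_\beta$.
\end{enumerate}

\begin{theorem}\label{thm:aligned}
For some offset there is an aligned schedule $\cS$ with $\tct{\cS}\geq(1-6\eps)\OPT$.
\end{theorem}

In particular, $O(\eps^{-4})$ subcontractors per job suffice to come within $1-\eps$ of the optimum, however large $m$ is. We postpone the proof to Section~\ref{sec:structure}.

Theorem~\ref{thm:eptas} follows by solving each window separately. The mechanism needs two more ideas. First, after every $O(\log n)$ windows it sets aside $n$ \emph{spare} intervals. Each is so long that a later job gains nothing by competing for earlier capacity. This splits the optimization over the range into independent parts, with no error at all. Second, each part spans $O(\log n)$ windows, so we can afford only a constant number of options per window on average, although the $m$ fees may all differ. We show that a word of length $O(\log n+\log m)$ over a fixed alphabet describes a near-optimal division of the capacity in all these windows together. Once the division is fixed, what remains is a bipartite matching problem, which we solve for the exact reported values.

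\section{An MILP Formulation}\label{sec:milp}

We begin with a finite vocabulary for aligned schedules, which the mechanism will also use. A \emph{shape} $\theta$ is a list of between $1$ and $K$ intervals, not necessarily distinct, with integer endpoints in $[1,\Gamma^r]$. A \emph{label} is a pair $(\theta,l)$, and it refers to the $l$-th interval of $\theta$. A \emph{pattern} $\sigma$ is a possibly empty set of labels whose intervals are pairwise disjoint. We write $|\theta|$ and $|\sigma|$ for the total lengths of the intervals involved. The number $D$ of patterns depends on $r$ only.

In window $\beta$ all these intervals are understood to be scaled by $T_\beta$. Consider an aligned schedule. Listing the pieces of a job in the order of their processors gives the shape of the job, and so gives a label to each piece. The labels that occur on one processor in one window form the pattern of that processor in that window.

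We say that a job $j$ belonging to window $\beta$ \emph{accepts} $\theta$ if $\theta$ has at most $\kappa_j$ intervals and, after scaling, all of them end by $p_j-T_\beta|\theta|$. Observation~\ref{obs:saving} and \ref{A2} give the following.

\begin{observation}\label{obs:accept}
In an aligned schedule each job with pieces accepts its shape. If $j$ accepts $\theta$, then $j$ saves $T_\beta|\theta|$ with any bundle that consists of the scaled intervals of $\theta$, regardless of the processors on which they lie.\qed
\end{observation}

Fix an offset and a window $\beta$. The mixed integer linear program (MILP) for this window has three kinds of variables. There is a variable $y_{j\theta}\geq0$ for each job $j$ belonging to the window and each shape $\theta$ that $j$ accepts. There is a variable $z_{i\sigma}\geq 0$ for each processor and each pattern. Finally, there is an \emph{integer} variable $N_\sigma$ for each pattern. The program is
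\[\text{maximize}\quad T_\beta\Bigl(\sum_{j,\theta}w_j|\theta|\,y_{j\theta}-\sum_{i,\sigma}c_i|\sigma|\,z_{i\sigma}\Bigr)\]
subject to
\begin{align}
&\sum_\sigma z_{i\sigma}=1\ \text{ for each } i, &&\sum_i z_{i\sigma}=N_\sigma\ \text{ for each }\sigma,\label{milp1}\\
&\sum_\theta y_{j\theta}\leq1\ \text{ for each } j, &&\sum_j y_{j\theta}=\sum_{\sigma\ni(\theta,l)}N_\sigma\ \text{ for each label }(\theta,l).\label{milp2}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:eptas}]
An MILP with $D$ integer variables and any number of continuous variables can be solved exactly in time bounded by a computable function of $D$ times a fixed polynomial in its length~\cite{L83,K87}. Once the optimal values $N_\sigma$ are fixed, \eqref{milp1} and \eqref{milp2} are two separate transportation problems with integer data. We can therefore compute an optimal solution in which $y$ and $z$ are integral too.

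Such a solution gives a pattern to each processor. For each label $(\theta,l)$, the number of processors that carry it equals the number of jobs with $y_{j\theta}=1$. Match these jobs to these processors, and give each job the $l$-th interval of $\theta$ on its processor. By Observation~\ref{obs:accept} this is a feasible schedule, and its total weighted overlap is the value of the MILP. Conversely, the part of an aligned schedule in window $\beta$ gives a solution of the MILP with the same value.

For each offset we solve the MILPs of the at most $n$ windows to which some job belongs. Different windows involve disjoint times and disjoint sets of jobs, so the resulting schedules can be combined. By Theorem~\ref{thm:aligned} the best offset gives at least $(1-6\eps)\OPT$.
\end{proof}

\section{Truthful Mechanism}\label{sec:mechanism}

The algorithm of Section~\ref{sec:milp} lets the reported $p_j$ decide in which window job $j$ competes, which invites the manipulation described in the introduction. We now define a set $\cR$ of allocations that depends only on $n$, $m$ and $r$. In it, any job may receive capacity from any time scale.

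\subsection{The Range}

\paragraph{Epochs.}
Let $h=\lceil\log_2(n+2)\rceil$ and $g=(r-1)h$. Fix an offset $o$ and a second offset $o'\in\{0,\ldots,r-1\}$. For $e\in\mathbb{Z}$, the \emph{epoch} $e$ consists of the $rh$ windows $\beta$ with
\[h(re+o')\leq\beta<h(r(e+1)+o').\]
Its first $h$ windows are \emph{buffer} windows, and the other $g$ are \emph{working} windows. Let $U_e$ be the time at which the epoch starts, and let $V_e$ be the time at which its first working window starts. Since $\Gamma^r\geq2K$, we have $V_e\geq(n+2)KU_e$.

\paragraph{Spare lots.}
The capacity is offered in bundles that we call \emph{lots}. Epoch $e$ has $n$ \emph{spare lots}. They are the $n$ consecutive intervals of length $KU_e$ on $\cM_1$, the first of which starts at $U_e$. They all end by $(1+nK)U_e\leq V_e-KU_e$. Hence, by Observation~\ref{obs:saving},
\begin{equation}\label{eq:spare}
s_j(B)=KU_e\quad\text{for each spare lot $B$ of epoch $e$ and each job $j$ with } p_j\geq V_e.
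\end{equation}

\paragraph{Layouts and regular lots.}
Let
\[R=rK,\qquad \delta=\frac{1}{DR}.\]
A \emph{layout} of a working window is given by a \emph{threshold} $\mu\in\{1,\ldots,m\}$ and a possibly empty word $\sigma_1\cdots\sigma_s$ of patterns. Define
\begin{equation}\label{eq:blocks}
n_0=0,\qquad n_t=n_{t-1}+\bigl\lceil\delta\max\{n_{t-1},\mu\}\bigr\rceil,
\end{equation}
and call the positions $n_{t-1}+1,\ldots,n_t$ the $t$-th \emph{block}. Processor $\cM_i$ gets the pattern $\sigma_t$ if $i$ is in the $t$-th block, and it gets the empty pattern if $i>n_s$. Positions greater than $m$ are ignored.

The layout defines \emph{regular lots} as follows. For a shape $\theta$ and $k\geq1$, the $k$-th lot of shape $\theta$ takes, for each $l$, the scaled $l$-th interval of $\theta$ on the $k$-th processor whose pattern contains $(\theta,l)$. Here the processors are counted by increasing index, and the lot exists if all the required processors exist. The regular lots of a window are pairwise disjoint. There are at most $m\Gamma^r$ of them, and each has at most $K$ intervals.

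\paragraph{Plans.}
A \emph{plan} for an epoch gives a layout to each of its $g$ working windows, subject to two conditions:
\begin{enumerate}[label=(P\arabic*),nosep]
\item\label{P1} the thresholds are powers of two (including $1$), and they do not increase with time;
\item\label{P2} the total length of the $g$ words is at most $\Lambda=(3g+\log_2m)/\delta$.
\end{enumerate}
There are at most $2^gm$ choices for the thresholds. Written with separators, the words form a string of length at most $\Lambda+g$ over $D+1$ letters. Since $g=O(r\log(n+1))$, an epoch has at most
\begin{equation}\label{eq:count}
2^gm\,(D+1)^{\Lambda+g+1}\leq(2nm)^{f_1(r)}
\end{equation}
plans, for some function $f_1$.

\medskip
An allocation is in the \emph{range} $\cR$ if there are offsets $o,o'$ and a plan for every epoch such that each non-empty $B_j$ is a single lot, spare or regular, and different jobs get different lots. Note that an allocation stays in $\cR$ when one of its bundles is replaced by the empty bundle.

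\subsection{Exact Optimization over the Range}

\begin{lemma}\label{lem:exact}
For any reports, the maximum of $W$ over $\cR$ is attained, and for fixed $r$ a maximizer can be computed in polynomial time. The same holds under the additional constraint $B_k=\emptyset$ for a given job $k$.
\end{lemma}

\begin{proof}
We try all $r^2$ pairs of offsets, so let the offsets be fixed. Partition the jobs into the sets
\[\jobs_e=\{j\colon V_e\leq p_j<V_{e+1}\},\]
and for $j\in\jobs_e$ let $\gamma_j=\max\{0,(w_j-c_1)KU_e\}$.

Define the \emph{subproblem} $e$ as follows. Choose a plan for epoch $e$. Call a lot \emph{local} if it is a regular lot of this plan or a spare lot of epoch $e+1$. Assign distinct local lots to some of the jobs in $\jobs_e$. A job that gets a lot $B$ earns $v_j(B)-c(B)$, and any other job in $\jobs_e$ earns $\gamma_j$. Let $\Phi_e$ be the maximum total earnings. We claim that the maximum welfare for these offsets is $\sum_e\Phi_e$.

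For the upper bound, take an allocation in $\cR$ with these offsets. It suffices to show that $v_j(B_j)-c(B_j)\leq\gamma_j$ whenever $j\in\jobs_e$ and $B_j$ is not local for $e$. This is clear if $B_j$ is empty. Otherwise there are two cases.
\begin{itemize}[nosep]
\item $B_j$ is a regular lot of an epoch after $e$, or a spare lot of an epoch after $e+1$. Then it starts at or after $V_{e+1}>p_j$, so $v_j(B_j)=0$.
\item $B_j$ is a spare lot of epoch $e$, or a lot of an epoch before $e$. Then $|B_j|\leq KU_e$, because a lot of an earlier epoch has at most $K$ intervals, all inside $(0,U_e)$. Hence $v_j(B_j)-c(B_j)\leq(w_j-c_1)|B_j|\leq\gamma_j$.
\end{itemize}

For the lower bound, take optimal solutions of all the subproblems. No lot is local for two of them, so together they form an allocation in $\cR$. Now consider, one at a time, the jobs that have no lot and satisfy $w_j>c_1$. If such a job is in $\jobs_e$, give it a spare lot of epoch $e$ that is still free. Such a lot exists, because there are $n$ of them and each of the other $n-1$ jobs holds at most one lot. By~\eqref{eq:spare} the job contributes exactly $\gamma_j$ to the welfare. This proves the claim.

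At most $n$ of the sets $\jobs_e$ are non-empty, and the other epochs may use plans with empty words. For each non-empty set we enumerate the plans counted in~\eqref{eq:count}. For each plan we compute a maximum-weight matching between $\jobs_e$ and the local lots, with edge weights $v_j(B)-c(B)-\gamma_j$. Each lot has at most $K$ intervals, and their endpoints have polynomial encoding length. Thus the edge weights can be computed exactly in polynomial time.

To impose $B_k=\emptyset$, we omit $k$ from the sets $\jobs_e$ and keep the same lots.
\end{proof}

\subsection{The Range Contains a Near-Optimal Allocation}

We turn an aligned schedule into an allocation in $\cR$ by permuting the contents of the processors within each window. The permutation should not move much work to more expensive processors. The first lemma shows that in each window an initial group of processors may be treated as equally expensive, because the later windows pay for the difference. Let
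\[\varphi(\mu)=\sum_{i=1}^{\mu}(c_\mu-c_i),\]
so that $\varphi\geq0$ and $\varphi(1)=0$. A processor is \emph{used} in a window if it has a piece there.

\begin{lemma}\label{lem:flatten}
Let $\cS$ be an aligned schedule that uses exactly the processors $\cM_1,\ldots,\cM_{\nu_\beta}$ in each window $\beta$, where $\nu_\beta\geq0$. Let $\lambda_\beta$ be the largest power of two not exceeding $\max\{1,\nu_\beta/2\}$, and let $\mu_\beta=\max_{\beta'>\beta}\lambda_{\beta'}$. Then
\[\sum_{\beta}\varphi(\mu_\beta)\,(T_{\beta+1}-T_\beta)\leq\eps\,\OPT.\]
\end{lemma}

\begin{proof}
We build another feasible schedule from $\cS$. In each window with $\nu_\beta\geq2$, keep only the pieces on $\cM_{\lambda_\beta+i}$ for $i=1,\ldots,\lambda_\beta$, and move them to $\cM_i$. In the other windows delete all pieces.

Consider a window with $\nu_\beta\geq 2$. Since $2\lambda_\beta\leq\nu_\beta$, each $\cM_i$ with $i\leq\lambda_\beta$ receives at least one piece. By \ref{A3} it is then busy for at least $rT_\beta$ time in this window. By \ref{A2} all jobs that it runs there have weight greater than $c_{\lambda_\beta}$. The other windows have $\varphi(\lambda_\beta)=0$. Therefore
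\[\OPT\geq r\sum_\beta\varphi(\lambda_\beta)T_\beta.\]
On the other hand, $\varphi(\mu_\beta)\leq\sum_{\beta'>\beta}\varphi(\lambda_{\beta'})$ and $\sum_{\beta<\beta'}(T_{\beta+1}-T_\beta)=T_{\beta'}$. Hence the sum in the lemma is at most $\sum_{\beta'}\varphi(\lambda_{\beta'})T_{\beta'}\leq\OPT/r$.
\end{proof}

The second lemma packs the patterns of one window into blocks. It keeps one open block per pattern, as bounded-space bin packing algorithms do with one bin per item class.

\begin{lemma}\label{lem:pack}
Let $\mu\in\{1,\ldots,m\}$ and $I\subseteq\{1,\ldots,m\}$, and let each $i\in I$ have a pattern. Suppose that
\begin{equation}\label{eq:thin}
|I\cap\{1,\ldots,\ell\}|\leq\ell-\lfloor\ell/R\rfloor\qquad\text{for each }\ell\in\{1,\ldots,m\}.
\end{equation}
Then there are a layout with threshold $\mu$ and an injection $\psi\colon I\to\{1,\ldots,m\}$ such that, for each $i\in I$, the layout gives the pattern of $i$ to $\cM_{\psi(i)}$ and $\psi(i)\leq\max\{i,\mu\}$. Moreover, if $\mu'\geq\mu$, both $\mu$ and $\mu'$ are powers of two, and $I\subseteq\{1,\ldots,4\mu'\}$, then the word of the layout has length at most $(3+\log_2(\mu'/\mu))/\delta$.
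\end{lemma}

\begin{proof}
The blocks are determined by $\mu$ through~\eqref{eq:blocks}. We open them one after another, and we choose the pattern of a block when we open it. Scan $I$ in increasing order. If some opened block with the pattern of $i$ has a free position, let $\psi(i)$ be its first free position. Otherwise open the next block with the pattern of $i$, and let $\psi(i)$ be its first position. Between steps, each pattern has at most one opened block that is not full, and each opened block has an occupied position.

Let $\ell=\max\{i,\mu\}\leq m$, and suppose for a contradiction that $\psi(i)>\ell$. Just before $i$ is placed, all the positions $1,\ldots,\ell$ lie in opened blocks. By~\eqref{eq:blocks}, a block that contains one of them has length at most $\lceil\delta\ell\rceil$. Thus the number of free positions among $1,\ldots,\ell$ is at most
\[D(\lceil\delta\ell\rceil-1)\leq D\lfloor\delta\ell\rfloor\leq\lfloor\ell/R\rfloor.\]
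So at least $\ell-\lfloor\ell/R\rfloor$ elements of $I$ are smaller than $i$. Together with $i$ itself they violate~\eqref{eq:thin}.

It remains to count the opened blocks. The first position of each of them is $\psi(i)$ for some $i\in I$, so each satisfies $n_{t-1}<4\mu'$. Recall that $1/\delta$ is an integer. By~\eqref{eq:blocks}, at most $1/\delta$ blocks have $n_{t-1}<\mu$, and for each $k\geq0$ at most $1/\delta$ blocks have $2^k\mu\leq n_{t-1}<2^{k+1}\mu$. Only $2+\log_2(\mu'/\mu)$ values of $k$ can occur.
\end{proof}

\begin{lemma}\label{lem:approx}
The range $\cR$ contains an allocation of welfare at least $(1-9\eps)\OPT$.
\end{lemma}

\begin{proof}
Take the offset $o$ and the aligned schedule given by Theorem~\ref{thm:aligned}. By \ref{A2}, every job contributes a non-negative amount to its total weighted overlap.

\smallskip\noindent\emph{Step 1: clearing the buffers.}
Each window is a buffer window for exactly one value of $o'$. So for some $o'$ we lose at most an $\eps$ fraction by removing the jobs that belong to buffer windows. After doing so, in each window $\beta$ move the contents of the used processors to $\cM_1,\ldots,\cM_{\nu_\beta}$, keeping their order. No fee increases, and the resulting schedule $\cS_1$ is aligned. We have $\tct{\cS_1}\geq(1-7\eps)\OPT$.

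Define $\lambda_\beta$ and $\mu_\beta$ from $\cS_1$ as in Lemma~\ref{lem:flatten}. The numbers $\mu_\beta$ are powers of two between $1$ and $m$, they do not increase with $\beta$, and
\begin{equation}\label{eq:nu}
\nu_\beta<4\lambda_\beta\leq4\mu_{\beta-1}.
\end{equation}

\smallskip\noindent\emph{Step 2: making room.}
For a residue $t$ modulo $R$, consider removing every job that has a piece on some $\cM_i$ with $i\equiv t$. By \ref{A2}, each job is removed for at most $K$ of the $R=rK$ residues. So for some $t$ we get an aligned schedule $\cS_2$ with $\tct{\cS_2}\geq(1-8\eps)\OPT$. In each window $\beta$, the set $I_\beta$ of indices of the processors used by $\cS_2$ satisfies~\eqref{eq:thin}.

\smallskip\noindent\emph{Step 3: choosing the plans.}
In each working window $\beta$ apply Lemma~\ref{lem:pack} to $I_\beta$ and the patterns of $\cS_2$, with $\mu=\mu_\beta$ and $\mu'=\mu_{\beta-1}$. This choice of $\mu'$ is allowed by~\eqref{eq:nu}. The thresholds satisfy \ref{P1}. The $g$ working windows of an epoch are consecutive, so their bounds telescope:
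\[\sum_\beta\frac{3+\log_2(\mu_{\beta-1}/\mu_\beta)}{\delta}\leq\frac{3g+\log_2m}{\delta}=\Lambda.\]
Thus \ref{P2} holds too, and we have a plan for every epoch.

\smallskip\noindent\emph{Step 4: assigning the lots.}
In each working window $\beta$ move the contents of $\cM_i$ to $\cM_{\psi(i)}$, for all $i\in I_\beta$. If $i\geq\mu_\beta$, then the fee for these pieces does not increase. If $i<\mu_\beta$, then it increases by at most $(c_{\mu_\beta}-c_i)(T_{\beta+1}-T_\beta)$. By Lemma~\ref{lem:flatten}, the total increase is at most $\eps\,\OPT$.

Suppose that $N$ jobs have shape $\theta$ in window $\beta$. For each $l$, their pieces with label $(\theta,l)$ now lie on $N$ distinct processors, and the layout gives each of these processors a pattern containing $(\theta,l)$. Hence the first $N$ lots of shape $\theta$ exist. For each $l$ these lots use the $N$ cheapest processors carrying $(\theta,l)$, so their total fee is at most that of the moved pieces. Give these lots to the $N$ jobs in any order. By Observation~\ref{obs:accept}, each job saves as much as it does in $\cS_2$. The resulting allocation is in $\cR$, and its welfare is at least $\tct{\cS_2}-\eps\,\OPT$.
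\end{proof}

\subsection{Payments}

The mechanism is the VCG mechanism restricted to $\cR$, as in~\cite{NR07,DN10}. In the procedure below, $W$ and $v_j$ are computed from the reports.

\procStart
\textbf{Procedure} \texttt{Subcontract}\\
\textbf{Input:} The fees and the reported triples $(p_j,w_j,\kappa_j)$, $j\in\jobs$.\\
\textbf{Output:} An allocation $\cB$ and payments $\pi_j$, $j\in\jobs$.
\begin{enumerate}[label=(M\arabic*),nosep]
\item Compute an allocation $\cB\in\cR$ that maximizes $W$.
\item For each $j$, compute the maximum $W_{-j}$ of $W$ over the allocations in $\cR$ that give nothing to $j$.
\item Give $B_j$ to agent $j$ and charge it $\pi_j=W_{-j}-W(\cB)+v_j(B_j)$.
\end{enumerate}
\procEnd

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemma~\ref{lem:exact}, and the welfare guarantee follows from Lemma~\ref{lem:approx}.

Fix an agent $j$ and the reports of the others. Let $W^*$ be the welfare function computed from these reports and the true triple of $j$. If the procedure selects $\cB$, then the utility of $j$ is $W^*(\cB)-W_{-j}$. Neither $\cR$ nor $W_{-j}$ depends on the report of $j$, and the true report makes the procedure maximize $W^*$ over $\cR$. So the mechanism is truthful. The maximum of $W^*$ over $\cR$ is at least $W_{-j}$, so a truthful agent has non-negative utility.

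Finally, replacing $B_j$ by the empty bundle keeps the allocation in $\cR$. This gives $W_{-j}\geq W(\cB)-v_j(B_j)+c(B_j)$, that is, $\pi_j\geq c(B_j)$.
\end{proof}

\section{Computational Complexity}\label{sec:hardness}

This section proves Theorem~\ref{thm:hard}. All fees are zero throughout.

\subsection{The MP Mode}

We show that, for large $m$, the \emph{MP} mode contains the quadratic lateness problem of Gupta and Sen~\cite{GS83} as a second-order term. In that problem, $n$ jobs have positive integer lengths $p_j$ with sum $P$, and integer due dates $0\leq d_j\leq P$. They run on one machine from time $0$ without idle time. One seeks an order that minimizes $Q=\sum_j(F_j-d_j)^2$, where $F_j$ is the completion time of $j$.

The next proof uses many short jobs as separators. This is a familiar device, and the lemma is a quadratic counterpart of the result of Wan and Yuan~\cite{WY13} for total earliness and tardiness.

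\begin{lemma}\label{lem:QL}
Minimizing $Q$ is strongly NP-hard.
\end{lemma}

\begin{proof}
Take an instance of \textsc{3-Partition}~\cite{GJ79}: integers $a_1,\ldots,a_{3q}\in(Y/4,Y/2)$ with sum $qY$. Let $N=200q^3Y^2$ and $s=4q^2N$. For each $a_l$ create an \emph{item} job of length $sa_l$ with due date $0$. For each $k\in\{1,\ldots,q-1\}$ create a group of $N$ unit-length \emph{marker} jobs with due date $ksY$. The markers have total length less than $qN\leq s/2$, and $P\leq2qsY$.

Suppose that a partition into triples of sum $Y$ exists. Run the triples one after another, with the $k$-th group of markers right after the $k$-th triple. Each marker completes within $qN$ of its due date, so
\[Q\leq(qN)^3+3qP^2\leq Ns^2/16+12q^3Y^2s^2\leq Ns^2/8.\]

Conversely, suppose that $Q<Ns^2/4$ for some order. Then for each $k$ some marker of group $k$ completes at distance less than $s/2$ from $ksY$. Its completion time is $sA+y$, where $A$ is the sum of the $a_l$ over the items before it and $0<y\leq s/2$. This forces $A=kY$. So the sequence of items splits into $q$ consecutive parts of sum $Y$, and each part is a triple.
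\end{proof}

Given an instance of the quadratic lateness problem, keep the lengths $p_j$ as processing times and set
\[m=20P^5,\qquad \eta=1/m,\qquad u_j=P-2d_j,\qquad w_j=p_j+\eta u_j,\qquad\kappa_j=m.\]
Note that $n\leq P$, $|u_j|\leq P$ and $1/2\leq w_j\leq2P$.

\begin{lemma}\label{lem:expansion}
There is a number $A$, computable in polynomial time, such that
\[\bigl|m^2\,\OPT-(A-\min Q)\bigr|\leq1/5.\]
\end{lemma}

\begin{proof}
Let $L$ be the $n\times n$ matrix with ones on and below the diagonal and zeros above it. Take a feasible schedule and number the jobs by non-decreasing $C_j$. Then $x_1+\cdots+x_j\leq mC_j=m(p_j-x_j)$ for each $j$, that is,
\begin{equation}\label{eq:LP}
(I+\eta L)x\leq p,\qquad x\geq0.
\end{equation}
Conversely, let $x$ satisfy~\eqref{eq:LP} for some numbering of the jobs. Run the jobs in this order on all $m$ shared processors, job $j$ for $\eta x_j$ units of time. This schedule is feasible. Thus $\OPT$ is the maximum of $w^{\top}x$ subject to~\eqref{eq:LP}, over all orders.

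Fix an order. Both $\eta L$ and $\eta L^{\top}$ have $\infty$-norm at most $\eta P\leq1/2$. By the Neumann series, $x^*=(I+\eta L)^{-1}p$ differs from $p$ by at most $2\eta P^2\leq1/10$ in each coordinate. Likewise, $y^*=(I+\eta L^{\top})^{-1}w$ differs from $w$ by at most $4\eta P^2\leq1/5$ in each coordinate. So both vectors are positive. In particular $x^*$ satisfies~\eqref{eq:LP}, and every $x$ that satisfies~\eqref{eq:LP} has
\[w^{\top}x=y^{*\top}(I+\eta L)x\leq y^{*\top}p=w^{\top}x^*.\]
The best value for this order is therefore
\[w^{\top}(I+\eta L)^{-1}p=p^{\top}p+\sum_{k\geq1}(-\eta)^k\,b_k,\qquad\text{where } b_k=p^{\top}L^kp-u^{\top}L^{k-1}p.\]

The number $G=p^{\top}Lp=(P^2+p^{\top}p)/2$ does not depend on the order, and so neither does $b_1=G-u^{\top}p$. Next, $(Lp)_j=F_j$ and $(L^{\top}p)_j=P-F_j+p_j$. Hence
\[b_2=\sum_j(P-F_j+p_j)F_j-\sum_j(P-2d_j)F_j=G+\sum_jd_j^2-Q.\]
Finally, $|b_k|\leq2P^{k+2}$ for every $k$, so the terms with $k\geq3$ sum to at most $4\eta^3P^5=\eta^2/5$ in absolute value. The lemma follows with $A=m^2p^{\top}p-mb_1+G+\sum_jd_j^2$.
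\end{proof}

Since $\min Q$ is an integer, Lemma~\ref{lem:expansion} determines it from $\OPT$. Multiplying the weights by $m$ makes all data integers bounded by a polynomial in $P$. Thus, by Lemma~\ref{lem:QL}, the \emph{MP} mode is strongly NP-hard.

Before this scaling we have $\OPT\leq w^{\top}p\leq2P^2$. So a schedule with relative error $1/(10P^2m^2)$ gives $A-\min Q$ up to an additive error of $2/5$, which still determines $\min Q$. An FPTAS would find such a schedule in time polynomial in $P$. Hence the \emph{MP} mode has no FPTAS unless $\mathrm{P}=\mathrm{NP}$.

\subsection{The SP Mode}

Strong NP-hardness in this mode is due to Dereniowski and Kubiak~\cite{DK16}. To exclude an FPTAS we also need an inverse-polynomial gap, so we give a short reduction in which the gap is explicit.

We use Lemma~4.3 and Observation~5.1 of~\cite{DK16} (arXiv numbering). They state that some optimal schedule is \emph{synchronized}: each processor runs a sequence of jobs without preemption or idle time, and a job $j$ that starts there at time $t$ ends at $(t+p_j)/2$. A processor that runs jobs $1,\ldots,k$ in this order then earns
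\[\tfrac12\sum_iw_ip_i-\sum_{l<i}2^{l-i-1}p_lw_i.\]
With $p_i=M+\xi_i$ and $w_i=M+\zeta_i$, this equals
\begin{equation}\label{eq:SP}
M^2(1-2^{-k})+M\sum_i\bigl(2^{-i}\zeta_i+2^{i-k-1}\xi_i\bigr)+\Bigl(\tfrac12\sum_i\xi_i\zeta_i-\sum_{l<i}2^{l-i-1}\xi_l\zeta_i\Bigr).
\end{equation}

In \textsc{Numerical 3-Dimensional Matching} we are given three lists of $q$ positive integers, each at most $Y$, with total sum $qY$. The question is whether they can be arranged in $q$ triples $(a,b,e)$ of sum $Y$, with one number from each list in every triple. This problem is strongly NP-complete~\cite{GJ79}. Let $m=q$, $H=24qY$ and $M=200qH$. For each number $a$, $b$ or $e$ from the first, second or third list, create a job with $(\xi,\zeta)$ equal to $(2a,H)$, $(b,b)$ or $(H,2e)$, respectively.

Call a synchronized schedule \emph{canonical} if each processor runs one job from each list, in the order of the lists. All canonical schedules are feasible, since every job starts by time $3(M+H)/4<M$. We claim that every optimal synchronized schedule is canonical.

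Sum~\eqref{eq:SP} over the processors. The second term lies in $[0,3qHM]$, and the third has absolute value at most $3qH^2/2$. Unless each processor runs exactly three jobs, the first term is at least $M^2/16>3qHM+3qH^2$ below its canonical value. So each processor runs three jobs. The coordinates equal to $H$ then contribute $qHM$ to the second term if the schedule is canonical, and at most $(qH-H/4)M$ otherwise. The remaining coordinates contribute between $0$ and $3qYM$. Since $(H/4-3qY)M=25qH^2>3qH^2$, the claim follows.

In a canonical schedule the only terms that depend on the triples are $-(ab+ae+be)/2$, one for each processor. Hence
\[\OPT=A'-\tfrac14\min\sum(a+b+e)^2\]
for an easily computed number $A'$. The minimum is $qY^2$ if the required arrangement exists, and it is at least $qY^2+1$ otherwise. Since $\OPT\leq3q(M+H)^2$, an FPTAS would distinguish the two cases in time polynomial in $q$ and $Y$. This completes the proof of Theorem~\ref{thm:hard}.\qed

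\section{Structure of Near-Optimal Schedules}\label{sec:structure}

It remains to prove Theorem~\ref{thm:aligned}. An optimal schedule may contain many tiny pieces, and these cannot be trimmed to a grid. We first merge them by randomized rounding. The randomness serves only to prove existence.

\begin{lemma}\label{lem:coarse}
There is a feasible schedule $\cS$ with $\tct{\cS}\geq(1-4\eps)\OPT$ in which each job $j$ has at most one piece on each processor, and each piece of $j$ has length at least $p_j/K$ and lies on a processor with a fee smaller than $w_j$.
\end{lemma}

\begin{proof}
Take an optimal schedule, with amounts $x_{ij}$ and private completion times $C_j$. We may assume that $x_{ij}=0$ whenever $c_i\geq w_j$. Define
\[y_{ij}=(1-3\eps)x_{ij},\qquad q_j=p_j/K,\qquad E_j=C_j+\eps x_j=p_j-(1-\eps)x_j.\]
Since $E_j\geq\eps p_j$, we have $q_j\leq\eps^3E_j$.

We round $y_{ij}$ to a random value $Z_{ij}$, independently for different jobs. If $y_{ij}\geq q_j$, let $Z_{ij}=y_{ij}$. Lay the remaining amounts $y_{ij}$ of job $j$ end to end on the real line, as half-open intervals, and take a grid of spacing $q_j$ with a uniformly random shift. Let $Z_{ij}=q_j$ if the interval of $y_{ij}$ contains a grid point, and let $Z_{ij}=0$ otherwise. Then
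\begin{equation}\label{eq:Z}
\Exp Z_{ij}=y_{ij},\qquad\operatorname{Var}Z_{ij}\leq q_jy_{ij},\qquad Z_{ij}\leq y_{ij}+q_j,\qquad\sum_iZ_{ij}\leq\sum_iy_{ij}+q_j.
\end{equation}
Also, $Z_{ij}$ is either zero or at least $q_j$, and it is zero if $x_{ij}=0$.

Number the jobs so that $E_1\leq\cdots\leq E_n$, and let $L_{ij}=\sum_{k<j}Z_{ik}$. In the optimal schedule, the pieces of each job $k\leq j$ end by $C_k\leq E_j$. So $\sum_{k\leq j}x_{ik}\leq E_j$, which gives
\begin{equation}\label{eq:L}
\Exp L_{ij}+y_{ij}\leq(1-3\eps)E_j,\qquad\operatorname{Var}L_{ij}\leq\sum_{k<j}q_ky_{ik}\leq\eps^3E_j^2.
\end{equation}
Call the pair $(i,j)$ \emph{good} if $L_{ij}\leq\Exp L_{ij}+\eps E_j$. By Chebyshev's inequality this event has probability at least $1-\eps$. It is independent of $Z_{ij}$, since it involves only the jobs $k<j$.

For each good pair with $Z_{ij}>0$, give job $j$ the piece $(L_{ij},L_{ij}+Z_{ij})$ on $\cM_i$. The pieces on each processor are disjoint. Each job uses a subset of the processors it used before, so the caps are respected. By~\eqref{eq:Z} and~\eqref{eq:L}, each piece of $j$ ends by
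\[(1-2\eps)E_j+q_j\leq(1-\eps)E_j.\]
By~\eqref{eq:Z}, the new private completion time of $j$ is at least
\[p_j-(1-3\eps)x_j-q_j\geq E_j-q_j\geq(1-\eps)E_j.\]
Thus the new schedule is always feasible, and its pieces have the required properties.

The expected length of the piece of $j$ on $\cM_i$ is at least $(1-\eps)y_{ij}\geq(1-4\eps)x_{ij}$. Moreover, $w_j-c_i>0$ whenever $x_{ij}>0$. Hence the expected total weighted overlap is at least $(1-4\eps)\OPT$, and some outcome attains this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aligned}]
Take the schedule given by Lemma~\ref{lem:coarse}. The pieces of $j$ have total length at most $p_j$, so there are at most $K$ of them, and \ref{A2} holds. In particular, every piece contributes a positive amount to the total weighted overlap.

A job $j$ belongs to no window exactly when $\lfloor\log_\Gamma p_j\rfloor\equiv o\pmod r$. So for some offset $o$ we lose at most an $\eps$ fraction by removing all such jobs.

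Now let $j$ belong to window $\beta$. Each of its pieces ends before $T_{\beta+1}$ and has length at least $p_j/K\geq\Gamma T_\beta/K=2rT_\beta$. Trim it to its longest subinterval whose endpoints are positive multiples of $T_\beta$. This removes at most $2T_\beta$, which is at most an $\eps$ fraction of the piece, and it leaves a length of at least $rT_\beta$. Thus \ref{A1} and \ref{A3} hold. The resulting schedule is aligned, and its total weighted overlap is at least $(1-\eps)^2(1-4\eps)\OPT\geq(1-6\eps)\OPT$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:conclusions}

When the number of shared processors is part of the input, the \emph{SP} and \emph{MP} modes have the same approximability. Each has an efficient approximation scheme, and neither has an FPTAS unless $\mathrm{P}=\mathrm{NP}$. Private information does not change the ratios attainable in polynomial time, even if the mechanism has to be deterministic and every agent can misreport all of its parameters.

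Our running times depend very heavily on $\eps$, and the schemes are not meant to be practical. Private information also has a computational price in our results, since the exponent in~\eqref{eq:count} depends on $\eps$. We do not know whether there is a deterministic truthful scheme with a running time of the form given in Theorem~\ref{thm:eptas}. Our reductions use many shared processors, so they say nothing about a fixed $m$. Finally, we have assumed that the subcontractors have equal speeds and public fees. It would be interesting to know whether Theorem~\ref{thm:main} extends to arbitrary speeds, and what can be achieved when the subcontractors act strategically too.

\begin{thebibliography}{99}

\bibitem{CK13} G.~Christodoulou and A.~Kov\'acs. A deterministic truthful PTAS for scheduling related machines. \emph{SIAM Journal on Computing}, 42, 2013. arXiv:0907.3068.

\bibitem{DK16} D.~Dereniowski and W.~Kubiak. Shared multi-processor scheduling. \emph{European Journal of Operational Research}, 261, 2017. arXiv:1607.06021.

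\bibitem{DK17} D.~Dereniowski and W.~Kubiak. Shared processor scheduling. \emph{Journal of Scheduling}, 21, 2018. arXiv:1704.06361.

\bibitem{DK18} D.~Dereniowski and W.~Kubiak. Shared processor scheduling of multiprocessor jobs. arXiv:1807.08011, 2018.

\bibitem{DN10} S.~Dobzinski and N.~Nisan. Mechanisms for multi-unit auctions. \emph{Journal of Artificial Intelligence Research}, 37:85--98, 2010.

\bibitem{ELS} L.~Epstein, A.~Levin, and R.~van Stee. A unified approach to truthful scheduling on related machines. arXiv:1207.3523, 2012.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GS83} S.~K. Gupta and T.~Sen. Minimizing a quadratic function of job lateness on a single machine. \emph{Engineering Costs and Production Economics}, 7(3):187--194, 1983.

\bibitem{HK15} B.~Hezarkhani and W.~Kubiak. Decentralized subcontractor scheduling with divisible jobs. \emph{Journal of Scheduling}, 18:497--511, 2015.

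\bibitem{HM85} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32:130--136, 1985.

\bibitem{J10} K.~Jansen. An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables. \emph{SIAM Journal on Discrete Mathematics}, 24:457--485, 2010.

\bibitem{K87} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Mathematics of Operations Research}, 12:415--440, 1987.

\bibitem{L83} H.~W. Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8:538--548, 1983.

\bibitem{M49} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20:333--354, 1949.

\bibitem{NR07} N.~Nisan and A.~Ronen. Computationally feasible VCG mechanisms. \emph{Journal of Artificial Intelligence Research}, 29:19--47, 2007.

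\bibitem{V13} G.~L. Vairaktarakis. Noncooperative games for subcontracting operations. \emph{Manufacturing and Service Operations Management}, 15:148--158, 2013.

\bibitem{VA07} G.~L. Vairaktarakis and T.~Aydinliyim. Centralization versus competition in subcontracting operations. Technical Memorandum 819, Case Western Reserve University, 2007.

\bibitem{WY13} L.~Wan and J.~Yuan. Single-machine scheduling to minimize the total earliness and tardiness is strongly NP-hard. \emph{Operations Research Letters}, 41:363--365, 2013.

\end{thebibliography}

\end{document}
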